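# THE OPTIMAL LOCAL RATE FOR APPROXIMATING THE PSEUDOSPECTRAL ABSCISSA AND RADIUS BY EXTREME EIGENVALUE COMPUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration of Guglielmi and Overton approximates the $\varepsilon$-pseudospectral abscissa of an $n\times n$ matrix $A$ from rightmost eigenvalues and eigenvectors of matrices $A+E$ with $\|E\|\le\varepsilon$. We determine the best local rate that a deterministic algorithm using this information can guarantee independently of $n$, in exact arithmetic. Suppose that a rightmost point $\lambda$ of the pseudospectrum is nondegenerate, that a sufficiently good starting perturbation is supplied, and that $\varepsilon/\sigma_{n-1}(A-\lambda I)\le q<1$. Let $\tau=q/(1+\sqrt{1-q^2})$. After $K\le n/2-1$ eigenvalue computations, every deterministic algorithm has worst-case error at least a constant times $\varepsilon\tau^{2K}$, even if its perturbations have full rank. The same exponential rate limits randomized algorithms that use perturbations of bounded rank and arbitrary norm, on matrices of order $O(K^2)$. Conversely, restarted extrapolation of the Guglielmi–Overton iteration attains the error $\varepsilon\tau^{2K}$ up to a factor polynomial in $K$. The results extend to the pseudospectral radius.

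**Key words.** pseudospectrum, spectral abscissa, spectral radius, oracle complexity, Chebyshev polynomial, vector extrapolation

**AMS subject classifications.** 15A18, 65F15, 65K05, 65Y20

## 1. Introduction.

The eigenvalues of $A\in\mathbb C^{n\times n}$ decide whether the solutions of $\dot x=Ax$ decay. When $A$ is known only to within $\varepsilon$ in the spectral norm, their role passes to the $\varepsilon$-pseudospectrum [TE05]

$$\Lambda_\varepsilon(A)=\bigcup_{\|E\|\le\varepsilon}\Lambda(A+E)=\{z\in\mathbb C:\sigma_n(A-zI)\le\varepsilon\},$$

where $\Lambda$ denotes the spectrum and $\sigma_1\ge\dots\ge\sigma_n$ the singular values. The largest real part $\alpha_\varepsilon(A)$ of a point of this set is the *pseudospectral abscissa*. The largest modulus $\rho_\varepsilon(A)$, which serves the same purpose in discrete time, is the *pseudospectral radius*.

For small matrices, $\alpha_\varepsilon(A)$ is computed by the criss-cross algorithm [BLO03]. For large ones, Guglielmi and Overton [GO11] proposed to access $A$ through a single operation: finding the rightmost eigenvalue of a perturbed matrix, with its right and left eigenvectors $x$ and $y$. Their Algorithm PSA0 takes $\varepsilon yx^*$ as the next perturbation. Near a rightmost point $\lambda$ of $\Lambda_\varepsilon(A)$, they proved that the perturbations converge linearly with factor at most

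$$r=\frac{4\varrho^2\varepsilon}{\sigma_{n-1}(A-\lambda I)},\tag{1.1}$$

provided $r<1$. Here $\varrho\ge1$ is the condition number of $\lambda$ as an eigenvalue of the optimally perturbed matrix. The error in the abscissa is quadratic in the error of the perturbation (see (6.1)), so the corresponding factor for the abscissa is $r^2$.

The same operation drives the differential equations of Guglielmi and Lubich [GL11]. Mitchell and Overton [MO16] used vector extrapolation to speed up rank-one iterations in practice. Kressner and Vandereycken [KV14] proved local superlinear convergence for a subspace method that uses singular vectors of $A-zI$, and the fixed-point iteration of Ahmed and Mengi [AM25] also uses singular vectors. We know of no lower bound showing how fast a method can be when it uses eigenvalue computations alone.

This paper gives such a bound and shows that its rate is attained. For $0<q<1$ let

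$$\tau=\frac{q}{1+\sqrt{1-q^2}},\qquad\text{so that}\qquad \tau+\tau^{-1}=\frac2q,\qquad \frac q2<\tau<q.\tag{1.2}$$

Consider uniformly nondegenerate problems of arbitrary order, with $\varepsilon/\sigma_{n-1}(A-\lambda I)\le q$ and a sufficiently good starting point (Definition 2.3). We show that, for deterministic algorithms using perturbations of norm at most $\varepsilon$, the number of eigenvalue computations necessary and sufficient for accuracy $\eta\varepsilon$ is

$$\frac{\log(1/\eta)}{2\operatorname{arccosh}(1/q)}+O\big(\log\log(1/\eta)\big).\tag{1.3}$$

Thus $r$ can be replaced by $\tau$, which removes both the factor $\varrho^2$ and the restriction $r<1$, but it cannot be replaced by anything smaller. Perturbations of higher rank do not improve the rate. Neither do randomization and large perturbations, as long as the rank is bounded. In particular, none of these methods converges superlinearly uniformly in $n$.

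The closest earlier lower bounds concern gradient and matrix-vector oracles. Our deterministic proof uses the resisting oracle and the tridiagonal examples of Nemirovski and Yudin [NY83, Nem92]. Their results do not apply directly, because an eigenvector of $A+E$ can depend on arbitrarily long products of $A$ and $E$. The main new ingredient is a family of nonnormal matrices on which one eigenvalue computation nevertheless reveals only one new link of a hidden chain. The randomized proof borrows the conditioning of a Gaussian matrix on adaptive queries from [BHSW20], and the comparison with block Krylov spaces from [CDLLN23]. The upper bound uses reduced rank extrapolation [SFS87] with bounded weights. Chebyshev analyses of such schemes appear in [SdAB20, BTdA22]; what must be shown here is that the relevant interval is $[-q,q]$.

Section 2 defines the model, and section 3 constructs the hard matrices. The two lower bounds are proved in sections 4 and 5, and the upper bound in section 6. Section 7 treats the pseudospectral radius.

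## 2. Basic results and definitions.

As in [GO11], unit vectors $x,y$ are *RP-compatible* if $y^*x$ is real and positive. We write $\mathcal M$ for the manifold of rank-one matrices of norm one, and $T_k$, $U_k$ for the Chebyshev polynomials of the first and second kinds. We need the following facts from [GO11, Lemmas 1.1 and 2.7, Theorems 4.2 and 5.5].

**LEMMA 2.1.** *Let $\lambda$ be a rightmost point of $\Lambda_\varepsilon(A)$, and suppose that the smallest singular value $\varepsilon$ of $A-\lambda I$ is simple. Let $x,y$ be unit vectors with*

$$(\lambda I-A)x=\varepsilon y,\qquad(\lambda I-A)^*y=\varepsilon x.\tag{2.1}$$

*Then $x,y$ are RP-compatible right and left eigenvectors of $B=A+\varepsilon yx^*$ for $\lambda$. With $\varrho=1/y^*x$, the group inverse (reduced resolvent) satisfies $\|(B-\lambda I)^\#\|\le\varrho^2/\sigma_{n-1}(A-\lambda I)$.*

**DEFINITION 2.2.** A *call* submits a matrix $E\in\mathbb C^{n\times n}$. If $A+E$ has exactly one rightmost eigenvalue $z$, counted with multiplicity, the call returns $z$ and the matrix $yx^*$ formed from its RP-compatible eigenvectors. Otherwise it reports a breakdown. The call is *feasible* if $\|E\|\le\varepsilon$.

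**DEFINITION 2.3.** Fix $\varepsilon>0$, and let $0<q<1$, $\Gamma\ge1$, $\delta>0$. The class $\mathcal P(q,\Gamma,\delta)$ consists of the pairs $(A,L_0)$ of any order, with $L_0\in\mathcal M$, for which $\Lambda_\varepsilon(A)$ has a rightmost point $\lambda$ with the following properties. Here $L=yx^*$ is given by (2.1).

- (P1) $\sigma_{n-1}(A-\lambda I)\ge\varepsilon/q$.
- (P2) $\varrho\le\Gamma$.
- (P3) $\operatorname{Re}(\lambda-z)\ge(\operatorname{Im}(z-\lambda))^2/(\Gamma\varepsilon)$ for all $z\in\Lambda_\varepsilon(A)$ near $\lambda$.
- (P4) Every matrix within distance $\varepsilon/\Gamma$ of $A+\varepsilon L$ has exactly one rightmost eigenvalue, counted with multiplicity.
- (P5) $\|L_0-L\|_F\le\delta$.

Conditions (P1)–(P4) hold for some $q$ and $\Gamma$ whenever the singular value is simple, the boundary has nonzero curvature at $\lambda$, and $\lambda$ is the only rightmost eigenvalue of $A+\varepsilon L$. Condition (P5) removes the separate difficulty of finding the right local maximizer.

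An *algorithm* is given $n,\varepsilon,q,\Gamma,\delta$, and $L_0$. It makes $K\ge1$ adaptive calls and outputs a real number, whose distance from $\alpha_\varepsilon(A)$ is its *error*. It has no other access to $A$, but may perform arbitrary measurable computations in exact arithmetic. Its output need not be a lower bound. By scaling, we take $\varepsilon=1$ in all proofs.

## 3. A family of matrices.

Fix $0<q<1$ and $0<\delta\le1/3$, and let

$$\gamma\ge\max\Big\{\frac2q,\frac{24}{1-q}\Big\},\qquad a=\frac{q\gamma^2-q^{-1}}2,\qquad b=\frac{\delta^2(1-q)^2}4.$$

Consider an orthogonal decomposition $\mathbb C^n=\operatorname{span}(w_0)\oplus X\oplus Y$, with unit vectors $w_0$ and $w_1\in X$. We write $\Pi_S$ for the orthogonal projector onto a subspace $S$. For a matrix $N=\Pi_YN\Pi_X$ define

$$A_N=-\gamma(I-w_0w_0^*)+\sqrt{ab}\,w_0w_1^*+aN.\tag{3.1}$$

Its eigenvalues are $0$, which is simple with eigenvector $w_0$, and $-\gamma$.

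Throughout this section we assume $\|N\|\le2$. Then $H=N+N^*$ also has norm at most $2$. For $h>2$ put

$$\varphi(h)=w_1^*(hI-H)^{-1}w_1,\qquad\text{so that}\qquad0<\varphi(h)\le\frac1{h-2},\quad0<-\varphi'(h)\le\frac{\varphi(h)}{h-2}.\tag{3.2}$$

Finally, let

$$h_\sigma(z)=\frac{|z+\gamma|^2-\sigma^2}{a\sigma}.$$

**LEMMA 3.1.** *Let $\sigma>0$ and $h_\sigma(z)>2$. Then $\sigma_{n-1}(A_N-zI)>\sigma$, and $\sigma_n(A_N-zI)-\sigma$ has the same sign as*

$$|z|^2-\sigma^2-\sigma b\,\varphi(h_\sigma(z)).\tag{3.3}$$

*Proof.* Let $d=|z+\gamma|>\sigma$. With respect to $X^\perp\oplus X$,

$$zI-A_N=\begin{pmatrix}\Delta&-W\\0&(z+\gamma)I\end{pmatrix},\qquad\Delta=\operatorname{diag}(z,(z+\gamma)I_Y),\quad W=\sqrt{ab}\,w_0w_1^*+aN.$$

The two Hermitian matrices

$$(zI-A_N)(zI-A_N)^*-\sigma^2I\qquad\text{and}\qquad\begin{pmatrix}\Delta\Delta^*-\sigma^2I&-\sigma W\\-\sigma W^*&(d^2-\sigma^2)I\end{pmatrix}$$

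have the same positive definite $(2,2)$ block. In both, its Schur complement is $\Delta\Delta^*-\sigma^2I-\sigma^2WW^*/(d^2-\sigma^2)$. Hence they have the same inertia. The compression of the second matrix to $w_0^\perp$ is $a\sigma(h_\sigma(z)I-H)$. It is positive definite, and its scalar Schur complement is (3.3). ∎

Set $\omega=2/(1+q)\in(1,2)$ and $\Omega=\{z:|z+\gamma|\ge\gamma-3\}$. For $z\in\Omega$ and $1\le\sigma\le\omega$,

$$h_\sigma(z)\ge\Big(1-\frac6\gamma\Big)\frac{1+q}q\ge\frac{(3+q)(1+q)}{4q}\ge2+\frac{1-q}2.$$

Thus Lemma 3.1 applies, and (3.2) gives

$$b\,\varphi(h_\sigma(z))\le\frac{\delta^2(1-q)}2\le\frac1{18}.\tag{3.4}$$

**LEMMA 3.2.** *If $\|E\|\le\omega$, then $A_N+E$ has exactly one eigenvalue in $\Omega$, counted with multiplicity. It is the only rightmost eigenvalue.*

*Proof.* By Lemma 3.1 and (3.4), points of $\Lambda_\omega(A_N)\cap\Omega$ satisfy $|z|^2\le\omega^2+\omega/18<9$. Points of the circle $\partial\Omega$ satisfy $|z|\ge3$. Hence no eigenvalue of $A_N+tE$, $0\le t\le1$, lies on this circle, and the number of eigenvalues in $\Omega$ remains one. That eigenvalue has real part greater than $-3$, while all points outside $\Omega$ have real part less than $-3$. ∎

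**LEMMA 3.3.** *The function $F(s)=s^2-1-b\varphi(h_1(s))$ is strictly increasing for $s\ge0$, and $0<F'\le3$ on $[0,1.1]$. Its zero $\lambda$ lies in $(1,1.1)$ and equals $\alpha_1(A_N)$. Moreover, $\varrho\le3/2$, and $(A_N,w_0w_0^*)\in\mathcal P(q,\Gamma,\delta)$ for every $\Gamma\ge4/(1-q)$.*

*Proof.* For $s\ge0$ we have $a(h_1(s)-2)\ge(s+\gamma)^2-q\gamma^2\ge(1-q)(s+\gamma)^2$. By (3.2) and (3.4),

$$0<F'(s)-2s\le b\varphi(h_1(s))\,\frac{2(s+\gamma)}{a(h_1(s)-2)}\le\frac1{216}.$$

This proves the assertions about $F$. By (3.4), its zero satisfies

$$0<\lambda^2-1\le\delta^2(1-q)/2.\tag{3.5}$$

Lemma 3.1 shows that $\sigma_n(A_N-\lambda I)=1$. Now let $z\in\Lambda_1(A_N)$ with $s=\operatorname{Re}z\ge0$. Since $h_1(z)\ge h_1(s)$, the same lemma gives $(\operatorname{Im}z)^2\le-F(s)$. Hence $s\le\lambda$ and $(\operatorname{Im}z)^2\le3(\lambda-s)$. So $\lambda$ is the unique rightmost point, and (P3) holds.

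Since $h_{1/q}(\lambda)>h_{1/q}(0)=2$, Lemma 3.1 gives (P1). Lemma 3.2 gives (P4), because $\omega-1\ge1/\Gamma$.

Let $c=|x^*w_0|$. From $(\lambda I-A_N)w_0=\lambda w_0$, (2.1), and (P1), we obtain

$$\lambda\,y^*w_0=x^*w_0,\qquad\lambda^2\ge c^2+(1-c^2)/q^2.$$

Together with (3.5), these yield

$$\|L-w_0w_0^*\|_F^2=2-\frac{2c^2}\lambda\le2(1-c^2)+\lambda^2-1\le(\lambda^2-1)\frac{1+q^2}{1-q^2}\le\frac{\delta^2}2.$$

This proves (P5). As $L-w_0w_0^*$ has rank at most two, its trace $x^*y-1$ has modulus at most $\delta\le1/3$. Therefore $\varrho\le3/2$, and (P2) follows. ∎

## 4. A lower bound for perturbations of any rank.

We take $H$ to be the adjacency matrix of a path whose vertices are chosen while the algorithm runs. In $A_N$ the links of the path point in alternating directions. As a result, each new link can be made invisible to one of the two eigenvectors, and all later links can be made invisible to both.

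**THEOREM 4.1.** *Let $0<q<1$, $\Gamma\ge4/(1-q)$, $0<\delta\le1/3$, and $n\ge2K+2$. For every deterministic algorithm that makes $K$ feasible calls, of any rank, there is a problem of order $n$ in $\mathcal P(q,\Gamma,\delta)$ on which its error is at least*

$$\frac{\delta^2(1-q)^2(1-\tau^2)^2}{32}\,\varepsilon\,\tau^{2K+1}.$$

*Proof.* For orthonormal vectors $w_0,w_1,\dots$ define

$$D_j=\begin{cases}w_{j-1}w_j^*,&j\text{ odd},\\ w_jw_{j-1}^*,&j\text{ even},\end{cases}$$

and

$$A_0=-\gamma(I-w_0w_0^*),\qquad A_1=A_0+\sqrt{ab}\,D_1,\qquad A_j=A_{j-1}+aD_j\quad(j\ge2).$$

For $\ell\ge1$, the matrix $A_\ell$ has the form (3.1), with $X$ spanned by the $w_j$ of odd index $j\le\ell$. The corresponding $H$ is the adjacency matrix of the path $w_1,\dots,w_\ell$, so $\|N\|=\|H\|\le2$. The conclusion of Lemma 3.2 also holds for the Hermitian matrix $A_0$.

Fix $w_0$ and give the algorithm $L_0=w_0w_0^*$. Suppose that $w_0,\dots,w_{k-1}$ have been chosen when the $k$th call $E_k$ arrives.

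- If $k$ is odd, let $z_k$ be the eigenvalue of $A_{k-1}+E_k$ in $\Omega$, with right eigenvector $x_k$. Choose $w_k$ orthogonal to $w_0,\dots,w_{k-1}$ and $x_1,\dots,x_k$. Then $D_kx_k=0$, so $(z_k,x_k)$ is also an eigenpair of $A_k+E_k$. Let $y_k$ be a left eigenvector of $A_k+E_k$ for $z_k$.
- If $k$ is even, let $z_k$ be the eigenvalue of $A_{k-1}+E_k$ in $\Omega$, with left eigenvector $y_k$. Choose $w_k$ orthogonal to $w_0,\dots,w_{k-1}$ and $y_1,\dots,y_k$. Then $y_k^*D_k=0$, so $(z_k,y_k)$ is also a left eigenpair of $A_k+E_k$. Let $x_k$ be a right eigenvector of $A_k+E_k$ for $z_k$.

By Lemma 3.2, $z_k$ is simple. We make $x_k,y_k$ RP-compatible and return $z_k$ and $y_kx_k^*$.

After the last call, choose $w_{K+1}$ orthogonal to $w_0,\dots,w_K$, and also to all $x_k$ if $K+1$ is odd, or to all $y_k$ if $K+1$ is even. No choice involves more than $2K+1<n$ linear conditions.

By construction, $x_k$ is orthogonal to every $w_i$ with odd $i\ge k$, and $y_k$ is orthogonal to every $w_i$ with even $i\ge k$. Hence

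$$D_jx_k=0,\qquad y_k^*D_j=0\qquad(j>k).$$

Thus $(z_k,x_k,y_k)$ is an eigentriple of both $A_K+E_k$ and $A_{K+1}+E_k$. Since $z_k\in\Omega$, it is the rightmost one in both cases. All answers are therefore correct for both matrices, and the algorithm gives the same output on both.

It remains to separate $\lambda_K=\alpha_1(A_K)$ from $\lambda_{K+1}=\alpha_1(A_{K+1})$. Let $\varphi_\ell$ and $F_\ell$ be the functions belonging to $A_\ell$. The path with $\ell$ vertices has characteristic polynomial $U_\ell(h/2)$, so Cramer's rule gives $\varphi_\ell(h)=U_{\ell-1}(h/2)/U_\ell(h/2)$. Put $h=h_1(\lambda_{K+1})$. Using $U_K^2-U_{K-1}U_{K+1}=1$, we find

$$F_K(\lambda_{K+1})=b\big(\varphi_{K+1}(h)-\varphi_K(h)\big)=\frac b{U_K(h/2)\,U_{K+1}(h/2)}.$$

By Lemma 3.3, the left side is at most $3(\lambda_{K+1}-\lambda_K)$. On one of the two matrices the error is consequently at least

$$\frac b{6\,U_K(h/2)\,U_{K+1}(h/2)}.\tag{4.1}$$

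As $\gamma\to\infty$, $h_1(s)\to2/q$ uniformly for $s\in[1,1.1]$. So if $\gamma$ was chosen large enough at the outset, (4.1) is at least $b/(8U_K(1/q)U_{K+1}(1/q))$. The theorem follows from

$$U_\ell(1/q)=\frac{\tau^{-\ell-1}-\tau^{\ell+1}}{\tau^{-1}-\tau}\le\frac{\tau^{-\ell}}{1-\tau^2}.\qquad∎$$

The norm of these matrices grows with $K$. That growth is used only to obtain the exact value $\tau$, as the next result shows.

**COROLLARY 4.2.** *Let $0<\varepsilon\le1/13$ and $n\ge2K+2$. Every deterministic algorithm that makes $K$ feasible calls has error at least $10^{-2}(\varepsilon/3)^{2K+2}$ on some matrix of order $n$ with*

$$\|A\|\le6,\qquad\sigma_{n-1}(A-\lambda I)\ge1,\qquad\varrho\le3/2.$$

*Proof.* In the preceding proof take $q\le1/13$, $\delta=1/3$, and $\gamma=2/q$. Then $a=3/(2q)$, $\|A_\ell\|\le\gamma+2a+\sqrt{ab}\le6/q$, and $h\le3/q$. Since $U_\ell(h/2)\le h^\ell$ and $b/6\ge1/300$, the bound (4.1) is at least $(q/3)^{2K+1}/300$. Now take $q=\varepsilon$ and multiply the matrices by $\varepsilon$. ∎

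In [GO11, Theorem 5.7], the convergence factor of Algorithm PSA0 is shown to be $O(\varepsilon)$ as $\varepsilon\to0$, which gives a factor $O(\varepsilon^2)$ per call for the abscissa. By Corollary 4.2, this order is optimal even for bounded, well-conditioned problems.

## 5. A lower bound for randomized algorithms.

The preceding construction depends on the sequence of calls, so it does not apply to a randomized algorithm. We now take $N$ random and show that its unexplored part still has an effect of order roughly $\tau^{2K}$.

We use three standard facts. Let $Z$ be $m\times m$, with independent centered complex Gaussian entries of variance $1/m$.

- As $m\to\infty$, $\|Z\|\to2$ in probability [BS10].
- The expected empirical distribution of the numbers $\pm\sigma_j(Z)$ converges to the semicircle law $\mu$ on $[-2,2]$. This is the Marchenko–Pastur theorem [BS10].
- A real function of $Z$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-mt^2}$ [Led01].

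**THEOREM 5.1.** *Let $q,\Gamma,\delta$ be as in Theorem 4.1, and fix $p\ge1$ and $0<\tau'<\tau$. There are constants $c,C>0$, independent of $K$, with the following property. For every randomized algorithm that makes $K$ calls of rank at most $p$ and arbitrary norm, there is a problem of order at most $CK^2$ in $\mathcal P(q,\Gamma,\delta)$ on which its error is at least $c\,\varepsilon\,(\tau')^{2K}$ with probability greater than $1/2$.*

*Proof.* Put $h_0=2/q$, and let $\kappa>0$ be small, depending on $q$ and $\tau'$. Constants in $O(\kappa)$ depend only on $q$. Choose $\gamma$ so large that $|h_1(s)-h_0|\le\kappa$ for $s\in[1,1.1]$.

Fix $w_0,w_1,X,Y$ with $\dim X=\dim Y=m=C_0K^2$, where $C_0=C_0(q,p,\kappa)$ is a large integer. Let $N:X\to Y$ have independent centered complex Gaussian entries of variance $(1-\kappa)^2/m$. We run the algorithm on $(A_N,w_0w_0^*)$, with its random seed fixed until the last step.

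*Step 1: the information in the calls.* We say that a subspace $\mathcal V\subset X\oplus Y$ is *balanced* if it is the sum of a subspace of $X$ and a subspace of $Y$ of equal dimension. Suppose that a proper balanced subspace $\mathcal V$ contains the ranges of $\Pi_XE$ and $\Pi_YE^*$. We claim that the answer to the call $E$ is determined by the restriction $H|_{\mathcal V}$.

Let $X'=X\cap\mathcal V^\perp$ and $Y'=Y\cap\mathcal V^\perp$. The restriction determines all of $N$ except $N'=\Pi_{Y'}N\Pi_{X'}$. Whatever $N'$ is, the matrix $B=A_N+E$ satisfies

$$\Pi_{X'}B=-\gamma\Pi_{X'},\qquad B\,\Pi_{Y'}=-\gamma\Pi_{Y'}.$$

With $Y'$ ordered first and $X'$ last, $B$ is block upper triangular, and $N'$ occurs only in its upper right corner. So the characteristic polynomial does not depend on $N'$, and $-\gamma$ is a multiple eigenvalue. Right and left eigenvectors for every other eigenvalue satisfy $\Pi_{X'}x=0$ and $\Pi_{Y'}y=0$, so they do not depend on $N'$ either. This proves the claim.

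We now define balanced subspaces $0=\mathcal V_0\subset\mathcal V_1\subset\dots\subset\mathcal V_{K+1}$. The space $\mathcal V_k$ contains $w_1$, $\mathcal V_{k-1}+H\mathcal V_{k-1}$, and, if $k\le K$, the ranges of $\Pi_XE_k$ and $\Pi_YE_k^*$. It is padded by a fixed rule so that the layer $\mathcal U_k=\mathcal V_k\ominus\mathcal V_{k-1}$ has dimension $2(pk+1)$. This is possible because, for $k\ge2$, we have $H\mathcal V_{k-1}\subset\mathcal V_{k-1}+H\mathcal U_{k-1}$.

Let $\mathcal F_k$ denote the information consisting of $\mathcal V_1,\dots,\mathcal V_k$ and $H|_{\mathcal V_k}$. By the claim and induction, $\mathcal F_{k-1}$ determines $E_k$ and $\mathcal V_k$, and $\mathcal F_K$ determines the output.

Let $H_k=N_k+N_k^*$ be the compression of $H$ to $(X\oplus Y)\ominus\mathcal V_{k-1}$, where $N_k$ is the corresponding block of $N$. Given $\mathcal F_{k-1}$, this block is a square Gaussian matrix with the same entry variance as $N$, and its order is $m_k=m-O(pK^2)$. This follows by induction from unitary invariance. In bases adapted to $\mathcal U_k$, passing to $\mathcal F_k$ reveals only the first $pk+1$ rows and columns of $N_k$, and the other entries are independent of these.

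*Step 2: a likely event.* Let $Q_k$ have orthonormal columns spanning $\mathcal U_k$. Consider the four functions

$$f(t)=t,\qquad t^2,\qquad\frac1{h_0-t},\qquad\frac t{(h_0-t)^2}$$

on $[-2,2]$, extended continuously by constants outside this interval. Their integrals with respect to $\mu$ are $0$, $1$, $\tau$, and a number $\beta$, which is positive by the symmetry of $\mu$. Let $\mathcal G$ be the event that $\|N\|\le2-\kappa$ and

$$\Big\|Q_k^*f(H_k)Q_k-\Big(\int f\,d\mu\Big)I\Big\|\le C_q\kappa\tag{5.1}$$

for all four $f$ and all $k\le K+1$. We claim that $\mathcal G$ has probability at least $15/16$ for a suitable $C_q$ and large $C_0$.

Condition on $\mathcal F_{k-1}$. By unitary invariance, the mean of $f(H_k)$ is block diagonal with two scalar blocks. The two scalars agree, because $N_k^*N_k$ and $N_kN_k^*$ have the same spectrum. By the Marchenko–Pastur theorem, their value is $\int f\,d\mu+O(\kappa)$ once $m$ is large and $m_k/m\ge1-\kappa$.

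For Hermitian matrices, $\|f(H)-f(H')\|_F\le\operatorname{Lip}(f)\|H-H'\|_F$. Hence, for a fixed unit vector $u\in\mathcal U_k$, the number $u^*f(H_k)u$ is within $\kappa$ of its mean except with probability $2e^{-c_q\kappa^2m}$. The unit sphere of $\mathcal U_k$ has a $\frac14$-net with at most $9^{4(pk+1)}$ points. The norm of a Hermitian form is at most twice its largest modulus on such a net. A union bound, together with the convergence of $\|N\|$ to $2-2\kappa$, proves the claim.

*Step 3: sensitivity to the unexplored block.* Let $\xi=\|N_{K+1}\|_F$ and $\xi_0^2=\mathbb E\,\xi^2$. For large $C_0$, the variable $\xi$ lies in

$$J=[\xi_0e^{-\kappa/8},\,\xi_0e^{\kappa/8}]$$

with probability at least $15/16$. Condition on $\mathcal F_K$ and $N_{K+1}/\xi$, which are jointly independent of $\xi$. Then $N=N(\xi)$ depends only on $\xi$, while the layers and the output are fixed.

Suppose that $\mathcal G$ holds for some $\xi'\in J$. For every $\xi\in J$ we have $\|N(\xi)-N(\xi')\|\le2(e^{\kappa/4}-1)\le\kappa$, and so $\|N(\xi)\|\le2$. Let $\lambda(\xi)=\alpha_1(A_{N(\xi)})$ and $h=h_1(\lambda(\xi))$. By the resolvent identity, (5.1) holds throughout $J$ with $h$ in place of $h_0$ in $f(H_k)$, and with right side $O(\kappa)$.

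Let $\psi=(hI-H)^{-1}w_1$. Denote its component in $\mathcal U_k$ by $\psi_k$, and its component orthogonal to $\mathcal V_{k-1}$ by $\psi_{\ge k}$. Put $v_1=w_1$, and let $v_{k+1}\in\mathcal U_{k+1}$ be the component of $H\psi_k$ orthogonal to $\mathcal V_k$. Since $H\mathcal V_{j-1}\subset\mathcal V_j$, projecting the equation $(hI-H)\psi=w_1$ gives

$$\psi_{\ge k}=(hI-H_k)^{-1}v_k\qquad(1\le k\le K+1).$$

The first three estimates in (5.1) now yield

$$\|\psi_k\|=(\tau+O(\kappa))\|v_k\|,\qquad\|v_{k+1}\|^2=\|H_k\psi_k\|^2-\|Q_k^*H_k\psi_k\|^2=(1+O(\kappa))\|\psi_k\|^2.$$

Hence $\|v_{K+1}\|\ge\tau_1^K$, where $\tau_1=(\tau+\tau')/2$, if $\kappa$ is small. The fourth estimate gives, at fixed $h$,

$$\xi\,\frac{\partial\varphi}{\partial\xi}=\psi_{\ge K+1}^*H_{K+1}\psi_{\ge K+1}=(\beta+O(\kappa))\|v_{K+1}\|^2\ge\frac\beta2\,\tau_1^{2K}.$$

Differentiating $F(\lambda)=0$ and using $0<F'\le3$, we conclude that

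$$\frac{d\lambda}{d\log\xi}\ge S:=\frac{b\beta}6\,\tau_1^{2K}\qquad\text{throughout }J.\tag{5.2}$$

*Step 4: conclusion.* Up to a constant factor, $\xi^2$ has the gamma distribution with shape $M=m_{K+1}^2$. By Stirling's inequality, the density of $\log\xi$ is at most

$$\frac{2M^Me^{-M}}{(M-1)!}\le2\sqrt{\frac M{2\pi}}\le m.$$

By (5.2), the values $\xi\in J$ for which the error is at most $S/(8m)$ form an interval of logarithmic length at most $1/(4m)$. This interval has probability at most $1/4$.

Thus, with probability at least $1-\frac1{16}-\frac1{16}-\frac14=\frac58$, we have $\|N\|\le2$ and the error exceeds $S/(8m)$. This holds for every seed. By Fubini's theorem, some fixed $N$ with $\|N\|\le2$ produces such an error with probability greater than $1/2$ over the seed. Lemma 3.3 places this problem in $\mathcal P(q,\Gamma,\delta)$. Finally, $S/(8m)\ge c(\tau')^{2K}$, because $\tau_1>\tau'$ and $m=C_0K^2$. ∎

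## 6. An algorithm that attains the optimal rate.

Let $(A,L_0)\in\mathcal P(q,\Gamma,\delta)$, and shift $A$ so that $\lambda=0$. In this section, $c$ and $C$ denote positive constants that depend only on $q$ and $\Gamma$. We use the real inner product $\langle G,G'\rangle=\operatorname{Re}\operatorname{tr}G^*G'$.

Let $z(M)$ and $\Phi(M)\in\mathcal M$ be the eigenvalue and the matrix returned by the call $M$. A step of Algorithm PSA0 replaces $M$ by $\Phi(M)$, and $\Phi(L)=L$.

**LEMMA 6.1.** *On a ball $\|M-L\|_F\le c$, the maps $z$ and $\Phi$ are smooth, with first and second derivatives bounded by $C$. For $M\in\mathcal M$ in this ball,*

$$0\le\alpha_1(A)-\operatorname{Re}z(M)\le C\|M-L\|_F^2.\tag{6.1}$$

*Proof.* By (P4), $0$ is a simple eigenvalue of $B=A+L$. By Lemma 2.1, $\|B^\#\|\le\Gamma^2$. The expansion

$$(\zeta I-B)^{-1}=\frac{\varrho\,xy^*}\zeta-\sum_{j\ge0}\zeta^j(B^\#)^{j+1}$$

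shows that $B$ has no other eigenvalue in $|\zeta|\le1/(2\Gamma^2)$. It also bounds the resolvent by $4\Gamma^3$ on the boundary circle.

For $\|M-L\|_F<1/(8\Gamma^3)$, the Riesz projection $P(M)$ of $A+M$ for this circle is therefore holomorphic and of rank one, with $1\le\|P(M)\|_F\le4\Gamma$. The enclosed eigenvalue is holomorphic and has modulus at most $1/2$. By (P4), the rightmost eigenvalue is continuous in $M$. It cannot cross the circle, so it is the enclosed one. Hence $\Phi=P^*/\|P\|_F$, and Cauchy's estimates on complex lines give the derivative bounds on the ball of half the radius.

By first-order perturbation theory, the gradient of $f=\operatorname{Re}z$ is

$$\nabla f(M)=P(M)^*=\|P(M)\|_F\,\Phi(M).\tag{6.2}$$

In particular, $\nabla f(L)=\varrho L$. For $M\in\mathcal M$ we have $\langle L,M-L\rangle=-\frac12\|M-L\|_F^2$, so Taylor's theorem gives the upper bound in (6.1). The lower bound holds because $z(M)\in\Lambda_1(A)$. ∎

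The tangent space $\mathcal T$ of $\mathcal M$ at $L$ consists of the matrices

$$G=\mathbf i\theta L+ux^*+yv^*,\qquad\theta\in\mathbb R,\quad u\perp y,\quad v\perp x,$$

and $\|G\|_F^2=\theta^2+\|u\|^2+\|v\|^2$. The derivative of $\Phi$ at $L$ restricts to a real linear map $\mathcal D:\mathcal T\to\mathcal T$. The next lemma explains why $\varrho$ does not enter the optimal rate.

**LEMMA 6.2.** *The map $\mathcal D$ is self-adjoint. Its eigenvalues lie in $[-C,1-c]$, and at most two of them lie outside $[-q,q]$.*

*Proof.* Differentiate (6.2) and use $L\perp\mathcal T$. This shows that the Hessian of $f$ at $L$, restricted to $\mathcal T$, is $\varrho\langle\mathcal DG,G'\rangle$. Hence $\mathcal D$ is self-adjoint, and $\|\mathcal D\|\le C$ by Lemma 6.1.

A smooth curve in $\mathcal M$ with $M(0)=L$ and $M'(0)=G$ satisfies $\langle L,M''(0)\rangle=-\|G\|_F^2$. Along it, $z'(0)=\varrho\,y^*Gx=\mathbf i\varrho\theta$. With $Q(G)=\langle(I-\mathcal D)G,G\rangle$, it follows that

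$$\operatorname{Re}z=-\tfrac12\varrho\,Q(G)t^2+O(t^3),\qquad\operatorname{Im}z=\varrho\theta t+O(t^2).\tag{6.3}$$

Suppose first that $\theta=0$, and take

$$M(t)=\frac{(y+tu)(x+tv)^*}{\|y+tu\|\,\|x+tv\|}.$$

Then $z=O(t^2)$, and $z$ solves

$$(x+tv)^*(zI-A)^{-1}(y+tu)=\|y+tu\|\,\|x+tv\|.$$

Let $R=-A^{-1}$, so that $Ry=x$ and $R^*x=y$. Expanding both sides gives

$$1-z/\varrho+t^2v^*Ru=1+\tfrac12t^2\|G\|_F^2+O(t^3).$$

Comparison with (6.3) yields $\langle\mathcal DG,G\rangle=2\operatorname{Re}v^*Ru$. By (P1), $\|Ru\|\le q\|u\|$. Therefore

$$|\langle\mathcal DG,G\rangle|\le q\|G\|_F^2\qquad\text{when }\theta=0.\tag{6.4}$$

The condition $\theta=0$ defines a hyperplane in $\mathcal T$. By interlacing, at most one eigenvalue exceeds $q$ and at most one is less than $-q$.

For general $G=G_0+\mathbf i\theta L$, condition (P3) and (6.3) give $Q(G)\ge2\theta^2/\Gamma$. In particular, $Q^{1/2}$ is a seminorm. By (6.4),

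$$\sqrt{1-q}\,\|G_0\|_F\le Q(G_0)^{1/2}\le Q(G)^{1/2}+C|\theta|\le C'Q(G)^{1/2}.$$

Hence $Q(G)\ge c\|G\|_F^2$, which bounds the eigenvalues above by $1-c$. ∎

We accelerate the iteration by the following procedure.

**EXTRAPOLATION CYCLE OF LENGTH $m$.** Let $M_0\in\mathcal M$ be given.

1. Compute $M_{i+1}=\Phi(M_i)$ for $i=0,\dots,m$.
2. Choose real $c_0,\dots,c_m$ to minimize $\|\sum_ic_i(M_{i+1}-M_i)\|_F$ subject to $\sum_ic_i=1$ and $\sum_i|c_i|\le3^m$.
3. Return a point $M_+\in\mathcal M$ nearest to $\sum_ic_iM_i$ in the Frobenius norm.

The cycle makes $m+1$ feasible rank-one calls. Step 2 needs only inner products of the computed eigenvectors. Step 3 needs the leading singular vectors of a known matrix of rank at most $m+1$.

**LEMMA 6.3.** *There are $C_1\ge1$ and $m_0\ge2$, depending only on $q$ and $\Gamma$, with the following property. If $m\ge m_0$ and $e=\|M_0-L\|_F\le C_1^{-m}$, then all $M_i$ lie in the ball of Lemma 6.1, and*

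$$\|M_+-L\|_F\le C_1\tau^me+C_1^me^2.$$

*Proof.* Let $G$ be the orthogonal projection of $M_0-L$ onto $\mathcal T$. Then

$$M_0-L-G=-\tfrac12e^2L+(I-yy^*)M_0(I-xx^*).$$

Since $M_0\in\mathcal M$, the norm of the last term equals $\|(I-yy^*)M_0\|_F\,\|M_0(I-xx^*)\|_F\le e^2$.

By Lemma 6.1, $\|M_i-L\|_F\le C^ie$, so the iterates remain in the ball if $C_1$ is large. The remainders $R_i=M_i-L-\mathcal D^iG$ satisfy $\|R_0\|_F\le2e^2$ and $\|R_{i+1}\|_F\le C\|R_i\|_F+C^{2i+1}e^2$. Hence, for any admissible weights and $\pi(t)=\sum_ic_it^i$,

$$\sum_ic_iM_i-L=\pi(\mathcal D)G+R',\qquad\sum_ic_i(M_{i+1}-M_i)=(\mathcal D-I)\pi(\mathcal D)G+R'',\tag{6.5}$$

where $\|R'\|_F,\|R''\|_F\le C_2^me^2$ and $C_2$ depends only on $q$ and $\Gamma$.

Let $\mu_1,\mu_2$ be the eigenvalues of $\mathcal D$ outside $[-q,q]$, with $0$ in place of any that is absent. Put

$$\pi_*(t)=\frac{(t-\mu_1)(t-\mu_2)}{(1-\mu_1)(1-\mu_2)}\cdot\frac{T_{m-2}(t/q)}{T_{m-2}(1/q)}.$$

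Then $\pi_*(1)=1$. Lemma 6.2 and $T_k(1/q)\ge\tau^{-k}/2$ give $\|\pi_*(\mathcal D)\|\le C\tau^m$.

The moduli of the coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$, and $T_k(1/q)\ge q^{-k}$. So the moduli of the coefficients of $\pi_*$ sum to at most $C(1+\sqrt2)^m$. This is at most $3^m$ for $m\ge m_0$, and then $\pi_*$ is admissible.

By (6.5), the minimizing polynomial $\pi$ satisfies

$$\|(I-\mathcal D)\pi(\mathcal D)G\|_F\le C\tau^me+2C_2^me^2.$$

The lemma now follows from $\|(I-\mathcal D)^{-1}\|\le C$, the first identity in (6.5), and $\|M_+-L\|_F\le2\|\sum_ic_iM_i-L\|_F$. ∎

**THEOREM 6.4.** *For every $0<q<1$ and $\Gamma\ge1$ there are $\delta_0,C>0$ with the following property. For each $K\ge1$, a deterministic algorithm making at most $K$ feasible rank-one calls returns a number $\widehat\alpha$ with*

$$0\le\alpha_\varepsilon(A)-\widehat\alpha\le CK^C\,\varepsilon\,\tau^{2K}$$

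*on every problem in $\mathcal P(q,\Gamma,\delta_0)$.*

*Proof.* Choose integers $\nu\ge2$ and $g\ge1$ with $C_1\tau^{\nu-1}\le1$ and $(C_1+1)\tau^g\le1$. Increase $m_0$ so that $m_0\ge2g$. If $e\le\tau^j$ and $m_0\le m\le j/\nu$, then $C_1^me\le\tau^m$, and Lemma 6.3 gives

$$\|M_+-L\|_F\le\tau^{j+m-g}.\tag{6.6}$$

Let $\delta_0=\tau^{\nu m_0}$, and start from $M=L_0$ and $j=\nu m_0$. While the number $k$ of remaining calls is at least $m_0+2$, perform a cycle of length $m=\min\{\lfloor j/\nu\rfloor,k-2\}$ from $M$. Then replace $M$ by $M_+$ and $j$ by $j+m-g$. At the end, make one more call and return $\widehat\alpha=\operatorname{Re}z(M)$. By (6.6), $\|M-L\|_F\le\tau^j$ throughout.

Every cycle except possibly the last increases $j$ by at least $m/2\ge j/(4\nu)$. Since $j\le\nu m_0+K$, there are at most $C\log(K+1)$ cycles. Together they use at least $K-m_0-1$ calls, and each increases $j$ by its number of calls minus $g+1$. Hence the final value of $j$ is at least $K-C\log(K+1)$. The result follows from (6.1). ∎

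Theorem 6.4 does not assume that Algorithm PSA0 itself converges. Combining it with Theorem 4.1 and $\log(1/\tau)=\operatorname{arccosh}(1/q)$ gives the result announced in the introduction.

**COROLLARY 6.5.** *Let $0<q<1$, $\Gamma\ge4/(1-q)$, and $0<\delta\le\min\{\delta_0,1/3\}$. Let $\mathcal E_K$ be the infimum, over deterministic algorithms making $K$ feasible calls, of the worst-case error on $\mathcal P(q,\Gamma,\delta)$. Then*

$$c\,\varepsilon\,\tau^{2K}\le\mathcal E_K\le CK^C\varepsilon\,\tau^{2K},$$

*where $c,C>0$ depend only on $q,\Gamma,\delta$. As $\eta\to0$, the least number of such calls that guarantees error at most $\eta\varepsilon$ is given by (1.3).*

## 7. The pseudospectral radius.

For the radius we replace "rightmost" by "of largest modulus" in Definitions 2.2 and 2.3. Following [GO11, section 7], eigenvectors for $z$ are normalized so that $y^*x$ is a positive multiple of $\bar z$, and $\varrho=1/|y^*x|$. Condition (P3) becomes

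$$|\lambda|-|z|\ge\frac1{\Gamma\varepsilon}\Big(\operatorname{Im}\frac{z\bar\lambda}{|\lambda|}\Big)^2\qquad\text{for }z\in\Lambda_\varepsilon(A)\text{ near }\lambda.\tag{7.1}$$

**THEOREM 7.1.** *With these changes, Theorems 4.1, 5.1, and 6.4 and Corollary 6.5 hold for $\rho_\varepsilon(A)$.*

*Proof.* For the lower bounds, use $A_N+\gamma I$. By Lemma 3.2, if $\|E\|\le\omega$, the unique eigenvalue of $A_N+\gamma I+E$ of largest modulus is the one in $\Omega+\gamma$.

Let $z\in\Lambda_1(A_N)$, and write $z+\gamma=(s+\gamma)e^{\mathbf i\vartheta}$. If $s\ge0$, then

$$|z|^2=s^2+2\gamma(s+\gamma)(1-\cos\vartheta)\ge s^2+\frac\gamma{s+\gamma}(\operatorname{Im}z)^2.$$

Since $h_1(z)=h_1(s)$, Lemma 3.1 gives $\gamma(\operatorname{Im}z)^2/(s+\gamma)\le-F(s)$. With $\lambda$ the zero of $F$, it follows that $s\le\lambda$ and $(\operatorname{Im}z)^2\le4(\lambda-s)$. Hence

$$\rho_1(A_N+\gamma I)=\gamma+\alpha_1(A_N),$$

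and (7.1) holds at the point $\gamma+\lambda$. The proofs in sections 4 and 5 now apply. In particular, Step 1 of Theorem 5.1 determines the whole spectrum and the eigenvectors of every simple eigenvalue, so it does not depend on which eigenvalue is selected.

For the upper bound, rotate $A$ so that its outermost point $\lambda$ is positive. Then $\lambda$ is also a rightmost point, and $\lambda\ge1$. Center the circle in Lemma 6.1 at $\lambda$, so that $|z(M)|\ge1/2$. Take $f=|z|$ and $\Phi=(z/|z|)P^*/\|P\|_F$. The derivative bounds and the identity $\nabla f=\|P\|_F\Phi$ remain valid.

Hence (6.3) holds with $|z|-\lambda$ in place of $\operatorname{Re}z$. When $\theta=0$ we have $|z|=\operatorname{Re}z+O(t^4)$, so (6.4) follows as before with $R=(\lambda I-A)^{-1}$. Condition (7.1) again gives $Q(G)\ge2\theta^2/\Gamma$. The rest of section 6 is unchanged. ∎

## 8. Conclusions and future work.

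For deterministic methods built on extreme eigenvalues of feasible perturbations, the best dimension-independent local rate depends only on the ratio $q$ of the two smallest singular values of $A-\lambda I$. It equals $\tau^2$ per call, and rank-one perturbations suffice to attain it. The original iteration of [GO11] already has the optimal order in $\varepsilon$ as $\varepsilon\to0$.

Our bounds count calls in exact arithmetic. They do not address the cost of a call, or the effect of rounding errors on the extrapolation weights. Two theoretical questions also remain. We have not shown that the lower bound survives when randomization and perturbations of unbounded rank are allowed together. We also do not know whether the factor $K^C$ in Corollary 6.5 can be removed.
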